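# HOW MANY DICTIONARY ROWS DOES A COMPOSABLE ATTENTION CACHE NEED IN FIXED DIMENSION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Additive dictionaries store an attention prefix as sums of shared key and value rows, with nonnegative weights on the combinations that occur. We determine how many rows an arbitrary weighted prefix needs when the dictionaries may be fitted to it. Fix the key dimension $d$, the value dimension and the number $L$ of dictionaries, and let keys and values lie in unit balls. Require output error at most $\varepsilon\le 1/10$ for every query of norm at most $\rho$, after every exact tail with values in the unit ball. Up to powers of $\log(\rho/\varepsilon)$, the worst-case row count is
$$\min\{\rho^{d/2},\ (\rho/\sqrt\varepsilon)^{d/(L+1)}\}.$$
At constant tolerance, two dictionaries therefore need $\rho^{d/3}$ rows, whereas separate tokens need $\rho^{d/2}$. For even $d$, two dictionaries confined to fixed halves of the coordinates, as in product quantization, need $\rho^{3d/8}$ rows. Both two-dictionary savings disappear when $\varepsilon\le1/\rho$. The savings concern rows. Once occupancy is counted, the worst-case payload remains $\rho^{d/2}$, again up to logarithms.

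## 1 INTRODUCTION

A summary of an attention prefix must answer queries that were unknown when it was built, and it must merge correctly with tokens that arrive later. Anonymous (2027) studies summaries in which each key and value is the sum of one row from each of two dictionaries. An occupancy matrix weights the pairs. For a prefix that already has this form, that paper identifies the exact number of positive components and gives a family of $r^2$ tokens represented by $2r$ rows.

A general prefix has no such structure, so its dictionaries must be fitted. In the experiments of that paper, dictionary rows account for 14,336 of the 14,374 bytes of the smallest state with exact occupancy. Dictionary error also dominates the output error. We ask how far the best possible fitting can reduce the number of rows, and whether the square-root saving of the structured family extends to every prefix.

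Two direct approaches give the same exponent. Write $\rho$ for the query radius and $d$ for the key dimension, and fix the tolerance. Keeping representative tokens costs about $\rho^{d/2}$ rows. Alternatively, the perturbation bound of Anonymous (2027, Theorem 5) asks that every key be reconstructed within $O(1/\rho)$. Covering the unit ball at that resolution takes order $\rho^d$ pairs, hence again order $\rho^{d/2}$ rows.

These costs arise from different prefixes. A key needs high precision only when it stays relevant on a large set of queries, and few well-separated keys can do so. Such keys can receive their own rows, while the others share random dictionaries. Balancing the two costs gives $\rho^{d/3}$, and no choice of dictionaries improves this exponent.

**Contributions and evidence.** All results concern fixed dimensions, bounded weighted prefixes and nonnegative occupancy, and are sharp up to logarithmic factors. Theorem 1 gives the worst-case row count for any fixed number of dictionaries, jointly in radius and tolerance. Theorem 2 gives the count for two fixed coordinate blocks of equal size, the kind of fit used by Anonymous (2027). At constant tolerance this restriction costs a power of $\rho$. Proposition 3 shows that the worst-case total payload does not shrink with the rows. The appendices contain complete proofs.

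## 2 CACHE STATE AND FITTED DICTIONARIES

A *prefix* is a finite nonempty list of tokens with weights $w_a>0$, keys $k_a\in\mathbb R^d$ and values $v_a\in\mathbb R^p$, where $\|k_a\|,\|v_a\|\le1$. Its partition and numerator are
$$Z(q)=\sum_a w_ae^{q^\top k_a},\qquad N(q)=\sum_a w_ae^{q^\top k_a}v_a.$$
A *tail* $T$ is another finite weighted list, possibly empty, with values in the unit ball. The combined output is $(N+N_T)/(Z+Z_T)$.

An *$L$-dictionary state* consists of $L$ lists of rows in $\mathbb R^d\times\mathbb R^p$ and a nonzero, nonnegative occupancy array. Choosing one row from each list gives a token. Its key and value are the sums of the chosen rows, and its weight is the corresponding occupancy entry. These tokens define $\widehat Z$ and $\widehat N$. Rows may have any norm. The *row count* is the total length of the lists. It bounds both the number of stored vectors and the number of exponentials evaluated on the prefix per query.

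The state is *$\varepsilon$-composable* if
$$\left\|\frac{\widehat N+N_T}{\widehat Z+Z_T}-\frac{N+N_T}{Z+Z_T}\right\|\le\varepsilon$$
for every tail and every query in $\Omega=\{q:\|q\|\le\rho\}$. Let $M_L(\rho,\varepsilon)$ be the maximum over prefixes of the least row count of such a state. Construction may inspect the whole prefix, and its running time is unrestricted. The case $L=1$ allows arbitrary weighted synthetic tokens.

**Conventions.** Throughout, $\rho\ge2$, $0<\varepsilon\le1/10$ and $J=\log(\rho/\varepsilon)$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,p,L$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ also hide fixed powers of $J$.

**What composition requires.** Relative accuracy of the unnormalized state suffices for composition. Conversely, two probe tails force relative accuracy of the partition (Appendix A.1).

## 3 THE OPTIMAL NUMBER OF ROWS

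**Theorem 1 (Worst-case dictionary size).** *For fixed $d,p,L\ge1$,*
$$M_L(\rho,\varepsilon)=\widetilde\Theta\Big(\min\big\{\rho^{d/2},\ (\rho/\sqrt\varepsilon)^{d/(L+1)}\big\}\Big).\tag{1}$$
*The upper bound is attained with $O(J^d\rho^{d/2})$ nonzero occupancy entries. The lower bound holds for a prefix whose values are all zero.*

**Why every prefix permits reuse.** Appendix A partitions the tokens into groups. Group $g$ has an ellipsoid $E_g$ that describes the queries on which its attention share is near its maximum. Its keys can tolerate displacements in a small multiple of the polar ellipsoid $E_g^\circ$. The central estimate is
$$\sum_g|E_g|\le C\rho^d,\tag{2}$$
whatever the length and weights of the prefix.

Draw $L$ random dictionaries with $m$ rows each. If their sums surround a key within its tolerance, a positive mixture of those sums replaces it. Otherwise the key receives its own row. Up to logarithms, this failure has probability at most $\varepsilon^{-d/2}|E_g|/m^L$. By (2), the expected row count is
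$$\widetilde O\big(m+(\rho/\sqrt\varepsilon)^d/m^L\big).$$
Optimizing $m$ gives the second term of (1). Appendix B gives the construction.

**Why fitting cannot do better.** Place $n^d$ randomly displaced keys near a grid. Choose weights so that each key dominates a query region of width about $\rho/n$. Positivity forces an occupied sum within $O(n\sqrt\varepsilon/\rho)$ of every key. Small dictionaries have too few sums to cover the cube at this resolution, and too few parameters to follow the random keys individually (Appendix C.2).

The hard prefix uses widely varying weights. For $d\ge2$, the lower bound also holds for unit-weight prefixes of polynomial length, with $d-1$ in place of $d$ (Appendix C.5).

## 4 A SEPARATION FROM PRODUCT QUANTIZATION

Let $d$ be even. Fix a split of the key coordinates into two equal blocks, and any split of the value coordinates. A *block state* has two dictionaries, each supported on its own key and value block. Write $M_{\rm blk}$ for the worst-case row count in this class. The even/odd product quantizer of Anonymous (2027) produces block states.

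**Theorem 2 (Cost of a fixed coordinate split).** *For fixed even $d$ and fixed $p$,*
$$M_{\rm blk}(\rho,\varepsilon)=\widetilde\Theta\Big(\min\big\{\rho^{d/2},\ \rho^{3d/8}\varepsilon^{-d/8}\big\}\Big).$$

Table 1: Worst-case rows, up to powers of $J$.

| Representation | Constant $\varepsilon$ | $\varepsilon\ge1/\rho$ | $\varepsilon\le1/\rho$ |
|---|---|---|---|
| Separate weighted tokens | $\rho^{d/2}$ | $\rho^{d/2}$ | $\rho^{d/2}$ |
| Two fixed equal blocks | $\rho^{3d/8}$ | $\rho^{d/2}(\rho\varepsilon)^{-d/8}$ | $\rho^{d/2}$ |
| Two unrestricted dictionaries | $\rho^{d/3}$ | $\rho^{d/2}(\rho\varepsilon)^{-d/6}$ | $\rho^{d/2}$ |

**Why blocks cost more.** A key may need high precision in one block and little in the other. Unrestricted dictionaries share that burden, since only the volume of the tolerance region matters. In a block state, one dictionary must supply the precision alone. A sheared grid makes this necessary for many keys at once (Appendix C.3). The matching upper bound extends (2) to sections of the ellipsoids: for every subspace $V$,
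$$\sum_g|E_g\cap V|\le C\rho^{(d+\dim V)/2}.\tag{3}$$

## 5 OCCUPANCY KEEPS THE REMAINING COST

For dictionaries of sizes $m,s$ and occupancy $AB^\top$ with $R$ nonnegative columns, Anonymous (2027) counts $(m+s)(d+p+R)$ stored scalars.

**Proposition 3 (Total payload).** *For fixed $d,p$, the worst-case minimum of this payload over $\varepsilon$-composable states is $\widetilde\Theta(\rho^{d/2})$. Any encoding by bit strings that is $\varepsilon$-accurate on all prefixes uses $\widetilde\Omega(\rho^{d/2})$ bits on some prefix.*

The state of Theorem 1, stored as a list of occupied indices and weights, also has $\widetilde O(\rho^{d/2})$ entries. It therefore attains the optimal row count while keeping the total number of stored entries at this order. Appendix C.4 proves the proposition.

## 6 RELATED WORK

**Dictionaries and composition.** Product quantization is due to Jégou et al. (2011), and quantization by unrestricted additive dictionaries to Babenko & Lempitsky (2014). Both aim at reconstructing vectors. The occupancy model and the tail probes used here come from Anonymous (2027), whose lower bounds keep the dictionaries fixed. He & Yu (2026) relate accuracy under appended tokens to relative mass and output accuracy, and use positive moment matching. Lemma 4 and the Carathéodory step in Appendix B.1 are versions of these known tools.

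**Coresets and fixed dimension.** Liberty et al. (2026) construct attention coresets of size $O(\sqrt d\,e^{\rho+o(\rho)}/\varepsilon)$, with refinements by Cohen (2026). Their lower bounds let the dimension grow with $\rho$. In fixed dimension, Sui et al. (2026) prove that $d/2$ is the sharp exponent for the approximation rank of attention, using a Gaussian-weighted grid. Our hard prefixes perturb and shear such a grid. Huang & Chen (2026) give fast fixed-dimensional evaluation algorithms. We claim no novelty for the exponent $d/2$. To our knowledge, the exponents $d/(L+1)$ for $L\ge2$ and $3d/8$ are new.

**Convex approximation and additive bases.** The exponent $d/2$ parallels the polytope bound of Dudley (1974). Our groups adapt Macbeath-region packings. Arya et al. (2019) use polarity to show that few Macbeath regions can have small volume, and this is the idea behind (2). Counting small dictionaries against a random target follows the argument of Erdős & Newman (1977) for additive bases.

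## 7 DISCUSSION

**What fitting can achieve.** In fixed dimension and at constant tolerance, two dictionaries give a polynomial saving in the worst-case row count without any structural assumption. The saving is a two-thirds power, so the square-root saving of a full product does not extend to all prefixes. A fixed equal split gives a three-quarters power.

**Scope of the conclusion.** The hidden constants and logarithmic powers grow with $d$. The theorems therefore predict no gain at ordinary head dimensions and moderate query norms. We assume exact arithmetic and make no claim about construction time. The row lower bounds use nonnegative occupancy and tail-sensitive error. Signed occupancy, rotated or more numerous blocks, and the exact exponent for short unit-weight prefixes remain open here.

## REFERENCES

Anonymous. When can dictionary reuse compress a composable attention cache? Under review at ICLR, 2027.

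R. Arya, S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459, 2019.

A. Babenko and V. Lempitsky. Additive quantization for extreme vector compression. In *CVPR*, 2014.

O. I. Cohen. Query-oblivious coresets for softmax attention: Improved bounds and efficient constructions. arXiv:2609.06327, 2026.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

P. Erdős and D. J. Newman. Bases for sets of integers. *Journal of Number Theory*, 9, 1977.

J. He and D. Yu. Append-observational geometry and nonlinear widths of softmax attention states. arXiv:2611.38381, 2026.

Z. Huang and G. Chen. Softmax attention with any temperature in fixed dimension: Matching the best known maximum-inner-product bounds. arXiv:2611.06055, 2026.

H. Jégou, M. Douze, and C. Schmid. Product quantization for nearest neighbor search. *IEEE TPAMI*, 33(1), 2011.

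F. John. Extremum problems with inequalities as subsidiary conditions. In *Courant Anniversary Volume*, 1948.

E. Liberty, A. Andoni, and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.

Y. Sui, J. Zhang, and Y. Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150, 2026.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.

## A COMPOSITION AND THE GEOMETRY OF KEY TOLERANCES

Write $\mathbb B$ for the Euclidean unit ball and $P_V$ for orthogonal projection onto $V$. Volumes are taken in the relevant subspace, and zero-dimensional volume equals one.

We use John's theorem (John, 1948): a convex body in $\mathbb R^j$ lies between $z+E$ and $z+jE$ for some point $z$ and origin-centered ellipsoid $E$. We also use the elementary ellipsoid identities
$$|E|\asymp|E\cap V|\,|P_{V^\perp}E|,\qquad |E\cap V|\,|P_VE^\circ|\asymp1.\tag{4}$$

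### A.1 Composition and relative accuracy

**Lemma 4.** *If $|\widehat Z-Z|$ and $\|\widehat N-N\|$ are at most $\varepsilon Z/4$ on $\Omega$, the state is $\varepsilon$-composable. Every $\varepsilon$-composable state satisfies $|\widehat Z-Z|\le5\varepsilon Z$ on $\Omega$.*

*Proof.* Let $o$ be the true combined output, so $\|o\|\le1$. The output error equals
$$\frac{\widehat N-N-o(\widehat Z-Z)}{\widehat Z+Z_T}.$$
The denominator is at least $Z/2$, which proves the first claim.

For the second, append a zero-key token of weight $Z(q)$ and value $e_1$ or $-e_1$. The two true outputs differ by $e_1$, and the represented outputs differ by $2Ze_1/(\widehat Z+Z)$. Hence $|\widehat Z-Z|\le2\varepsilon(\widehat Z+Z)$. The claim follows because $\varepsilon\le1/10$. □

### A.2 An ellipsoid for each key

The function $f=\log Z$ is convex and 1-Lipschitz. For any $k\in\mathbb R^d$ and $q\in\Omega$, define
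$$D_k(q)=f(q)-q^\top k-\min_{x\in\Omega}\big(f(x)-x^\top k\big)\ge0.$$
Let $q_k$ be a zero of $D_k$. Sublevel sets of $D_k$ are always taken inside $\Omega$. John's theorem gives
$$c_k+E_k\subset\{D_k\le1\}\subset c_k+dE_k.$$

For $q\in\Omega$ put $t=1+D_k(q)$. Convexity places $q_k+(q-q_k)/t$ in $\{D_k\le1\}$, so $q-q_k\in2dtE_k$. Therefore
$$q-c_k\in3d\,(1+D_k(q))\,E_k.\tag{5}$$

If $\|k\|\le1$, then $D_k$ is 2-Lipschitz. Its unit sublevel set then contains $q_k+(\Omega-q_k)/(4\rho)$, a ball of radius $1/4$. Thus $E_k^\circ\subset4d\,\mathbb B$ for such $k$.

Set $\kappa=1/(24d)$. By (5),
$$|(q-c_k)^\top\xi|\le\tfrac18(1+D_k(q))\qquad(q\in\Omega,\ \xi\in\kappa E_k^\circ).\tag{6}$$

**Lemma 5 (Stability).** *If $k'-k\in\kappa E_k^\circ$, then*
$$\tfrac34(1+D_k)\le1+D_{k'}\le\tfrac54(1+D_k),\qquad E_{k'}\subset8dE_k,\qquad E_k\subset8dE_{k'}.$$

*Proof.* For a constant $\beta$ we have $D_{k'}(q)=D_k(q)-(q-c_k)^\top(k'-k)+\beta$. Evaluating at $q_k$ and using (6) gives $\beta\ge-1/8$. Evaluating at $q_{k'}$ gives $\beta\le1/8$. Hence $|D_{k'}-D_k|\le(1+D_k)/4$.

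It follows that $\{D_{k'}\le1\}\subset\{1+D_k\le8/3\}$ and $\{D_k\le1\}\subset\{1+D_{k'}\le8/3\}$. Equation (5) now gives the two ellipsoid inclusions. □

### A.3 Groups and their overlap

Choose an unassigned token $g$, and abbreviate $D_{k_g},E_{k_g},c_{k_g}$ to $D_g,E_g,c_g$. Assign to its group every unassigned token with key in $k_g+\kappa E_g^\circ$. Repeat until all tokens are assigned.

Put $\kappa'=\kappa/(65d^2)$. The sets $R_g=k_g+\kappa'E_g^\circ$ are pairwise disjoint. Indeed, suppose $g$ was chosen before $h$ and $k\in R_g\cap R_h$. Lemma 5 gives $E_g\subset8dE_k\subset64d^2E_h$, and so $E_h^\circ\subset64d^2E_g^\circ$. Then $k_h-k_g\in\kappa E_g^\circ$, so $h$ would already have been assigned.

Let $\lambda=2d+5$. Call $g$ *central at $q$* if $q+\lambda^{-1}E_g\subset\{D_g\le\lambda\}$.

**Lemma 6.** *At most $C$ groups are central at any query.*

*Proof.* Let $g,h$ be central at $q$, and take $u\in\lambda^{-1}E_g$. Since $D_h-D_g$ is affine,
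$$D_h(q+u)+D_h(q-u)=2D_h(q)+D_g(q+u)+D_g(q-u)-2D_g(q)\le4\lambda.$$
Thus $D_h(q\pm u)\le4\lambda$, and (5) gives $E_g\subset CE_h$. By symmetry, $E_h\subset CE_g$. Moreover,
$$|u^\top(k_g-k_h)|=|(D_h-D_g)(q+u)-(D_h-D_g)(q)|\le5\lambda,$$
so $k_g-k_h\in CE_h^\circ$.

Fix $h$. The disjoint sets $R_g$ of all groups central at $q$ lie in $k_h+CE_h^\circ$, and each has volume at least $c|E_h^\circ|$. This bounds their number. □

### A.4 The volume estimates

**Lemma 7.** *Equation (3) holds for every subspace $V$. In particular, (2) holds and there are at most $C\rho^{d/2}$ groups.*

*Proof.* Group $g$ is central at every point of $c_g+\frac12E_g\subset\Omega$. Integrating Lemma 6 over $\Omega$ proves (2).

Now let $U=V^\perp\ne\{0\}$, and define
$$Y_g=\big(P_Vc_g+\tfrac12(E_g\cap V)\big)\times\big(P_Uk_g+\kappa(E_g^\circ\cap U)\big).$$
These sets lie in $(\rho\mathbb B\cap V)\times(2\mathbb B\cap U)$. We show that their overlap is bounded.

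Fix a point $(x,y)$ belonging to some $Y_g$. On the slice $\{z\in U:x+z\in\Omega\}$, let $F(z)$ be $f(x+z)-z^\top y$ minus its minimum over the slice. Let $z^*$ be a John center of the convex body $S=\{F\le2\}\subset U$. The query $q^*=x+z^*$ depends only on $(x,y)$. We claim that every $g$ with $(x,y)\in Y_g$ is central at $q^*$.

Put $k'=P_Vk_g+y$. Lemma 5 applies to $k_g$ and $k'$, and $D_{k'}(x+z)=F(z)+\beta$ for some $\beta\ge0$. With $z^0=P_Uc_g$, the point $x+z^0$ lies in $c_g+\frac12E_g$. Hence $D_{k'}(x+z^0)\le3/2$, which gives $z^0\in S$ and $\beta\le3/2$. On $x+S$ we therefore have $D_{k'}\le7/2$, and Lemma 5 gives $D_g\le5$ there.

By John's theorem, $z^1=z^*+(z^*-z^0)/d$ also lies in $S$. Convexity yields
$$q^*+\frac{E_g}{2(d+1)}=\frac1{d+1}\Big(x+z^0+\tfrac12E_g\Big)+\frac d{d+1}(x+z^1)\subset\{D_g\le5\}.$$
This proves the claim.

Lemma 6 now gives $\sum_g|Y_g|\le C\rho^{\dim V}$. By (4), $|Y_g|\asymp|E_g\cap V|^2/|E_g|$. Cauchy–Schwarz and (2) give
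$$\sum_g|E_g\cap V|\le\Big(\sum_g|E_g|\Big)^{1/2}\Big(\sum_g\frac{|E_g\cap V|^2}{|E_g|}\Big)^{1/2}\le C\rho^{(d+\dim V)/2}.$$
The case $V=\{0\}$ counts the groups. □

## B THE UPPER BOUNDS IN FULL DETAIL

Let $G\le C\rho^{d/2}$ be the number of groups. Choose an integer $\tau\asymp J$ with $Ge^{2-3\tau/4}\le\varepsilon/32$, and put $\gamma=\sqrt\varepsilon/(30d\tau)\le\kappa$.

### B.1 Few tokens in each group

For a token $a$ in group $g$, set $\xi_a=k_a-k_g$ and $\omega_a=w_ae^{c_g^\top k_a}/Z(c_g)$. The $\omega_a$ in a group sum to at most one. With $t=1+D_g(q)$,
$$\frac{w_ae^{q^\top k_a}}{Z(q)}=\omega_a\,\phi_g(q)\,e^{(q-c_g)^\top\xi_a},\qquad \phi_g(q)=e^{D_g(c_g)-D_g(q)}\le e^{2-t}.\tag{7}$$

Expand the last exponential through degree $\tau-1$. By (6), the remainder multiplied by $\phi_g(q)$ is at most
$$e^{2-t}\,\frac{(t/8)^\tau}{\tau!}\,e^{t/8}\le e^2\,4^{-\tau},$$
where we used $(t/2)^\tau/\tau!\le e^{t/2}$.

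By Carathéodory's theorem for cones, we can replace the $\omega_a$ by nonnegative weights on at most $CJ^d$ tokens of the group, preserving every moment $\sum_a\omega_a\xi_a^\eta(1,v_a)$ with multi-index $|\eta|<\tau$. The total weight is among these moments. Rescale each $w_a$ accordingly, and call the tokens of positive weight *retained*.

The Taylor polynomials cancel. Thus $Z$ and $N$ each change by at most $2Ge^24^{-\tau}Z\le\varepsilon Z/16$ on $\Omega$. There are at most $CJ^d\rho^{d/2}$ retained tokens. Below, $Z$ still denotes the original partition.

### B.2 Replacing a key by surrounding keys

Suppose a retained key $k_a$ in group $g$ is a convex combination of points $k_a+\zeta_i$, with coefficients $\theta_i$ and $\zeta_i\in\gamma E_g^\circ$. Replace its token by tokens with these keys, the same value, and weights $\theta_iw_ae^{-c_g^\top\zeta_i}$. Its contribution is multiplied by
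$$\psi_a(q)=\sum_i\theta_ie^{(q-c_g)^\top\zeta_i}\ge1.$$

If $t=1+D_g(q)\le\tau$, then (5) bounds each exponent in absolute value by $\sqrt\varepsilon/10$. The linear terms cancel, so $\psi_a-1\le\varepsilon/100$. All such groups together contribute error at most $\varepsilon Z/32$.

If $t>\tau$, then (6) and (7) bound the error from the whole group by $e^{2-t+t/4}Z$. All such groups together contribute at most $\varepsilon Z/32$.

The same bounds hold for the numerator, since $\|v_a\|\le1$. Including Appendix B.1, both errors are at most $\varepsilon Z/8$. By Lemma 4, replacing any collection of retained keys in this way gives an $\varepsilon$-composable state.

**Targets.** Each of the $2^d$ open orthants contains a ball of radius $1/(4\sqrt d)$ inside $\mathbb B$. One point from each orthant has the origin in its convex hull, since no hyperplane can separate the origin from all of them. Map these balls by an affine bijection from $\mathbb B$ to $k_a+\gamma E_g^\circ$. We obtain $2^d$ *targets* for token $a$. Each is a translate of $(\gamma/(4\sqrt d))E_g^\circ$ and lies in $Q=[-2,2)^d$. If the dictionary sums meet all its targets, the token can be replaced.

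**Exceptions and values.** A retained token with a missed target keeps its key. We add that key to the first dictionary and include zero in the others. For a block state, we add its two projections to the respective dictionaries.

Every value is a convex combination of the vectors $\pm\sqrt p\,e_i$. Pair each key row with these vectors and with zero, keeping only those in its own value block for a block state. Splitting the weights among these values changes neither $\widehat Z$ nor $\widehat N$. It multiplies the row count by at most $2p+1$.

The resulting state has $O(J^d\rho^{d/2})$ nonzero occupancy entries. Treating every retained token as an exception gives $O(J^d\rho^{d/2})$ rows in either class.

### B.3 Upper bound in Theorem 1

Draw $m$ independent uniform points of $Q$ for each dictionary. Modulo $4\mathbb Z^d$, the $m^L$ sums are uniform and pairwise independent: of two distinct index tuples, the first uses a point that the second does not. Chebyshev's inequality and (4) bound the probability that the reduced sums miss a target $S$ of group $g$ by
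$$\frac{4^d}{m^L|S|}\le\frac{C|E_g|}{m^L\gamma^d}.$$

Adding $O(1)$ translates by $4\mathbb Z^d$ of each row in the first dictionary makes every reduced sum an actual sum. By (2), the expected number of exceptions is at most $CJ^d\rho^d/(m^L\gamma^d)$. Some outcome therefore has at most
$$C\Big(m+\frac{(J^2\rho/\sqrt\varepsilon)^d}{m^L}\Big)$$
rows. Take $m=\lceil(J^2\rho/\sqrt\varepsilon)^{d/(L+1)}\rceil$. Together with the all-exception state, this proves the upper bound. □

### B.4 Upper bound in Theorem 2

Let $V_1,V_2$ be the key blocks. Draw $m$ independent uniform points from $Q\cap V_i$ for dictionary $i$. For a target $S$, the number of pairs whose sum lies in $S$ has mean $m^2|S|/4^d$.

Pairs sharing no row are independent. For two distinct pairs sharing their row in block $i$, the probability that both lie in $S$ is at most $C|S|$ times the largest section of $S$ parallel to the other block. By (4), this is at most $C|S|^2/|P_{V_i}S|$. There are at most $m^3$ such ordered couples for each $i$. Chebyshev's inequality and (4) bound the probability of a miss by
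$$C\Big(\frac1{m^2|S|}+\sum_{i=1}^2\frac1{m|P_{V_i}S|}\Big)\le C\Big(\frac{|E_g|}{m^2\gamma^d}+\sum_{i=1}^2\frac{|E_g\cap V_i|}{m\gamma^{d/2}}\Big).$$

By Lemma 7, the expected number of exceptions is at most
$$CJ^{2d}\Big(\frac{\rho^d\varepsilon^{-d/2}}{m^2}+\frac{\rho^{3d/4}\varepsilon^{-d/4}}m\Big).$$
If $\rho\varepsilon\ge1$, take $m=\lceil\rho^{3d/8}\varepsilon^{-d/8}\rceil$. Both fractions are then at most $m$. If $\rho\varepsilon<1$, use the all-exception state. □

## C THE LOWER BOUNDS IN FULL DETAIL

### C.1 Positivity locates a key

Consider at most $\rho^d$ keys of norm at most $1/2$, with weights $w_a=e^{-\rho\|k_a\|^2/2}$ and arbitrary admissible values.

**Lemma 8.** *Let $I$ be a set of coordinates and $0<r\le\rho/2$. Suppose that every difference $\Delta=k_{a'}-k_a$ with $a'\ne a$ satisfies*
$$\rho\|\Delta\|^2\ge4dJ,\qquad r|\Delta_i|\le\rho\|\Delta\|^2/4\quad(i\in I).\tag{8}$$
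*Then, for each $a$, every $\varepsilon$-composable state has an occupied key whose projection onto the coordinates $I$ is within $7\sqrt{d\varepsilon}/r$ of the projection of $k_a$.*

*Proof.* Take $u=0$ or $u=\pm re_i$ with $i\in I$. At $q=\rho k_a+u\in\Omega$, the ratio of term $a'$ to term $a$ in $Z$ is
$$e^{-\rho\|\Delta\|^2/2+u^\top\Delta}\le e^{-dJ}\le\varepsilon\rho^{-d}.$$
Hence
$$w_ae^{q^\top k_a}\le Z(q)\le(1+\varepsilon)\,w_ae^{q^\top k_a}.\tag{9}$$

Let $\widehat k$ be a represented key drawn from the state's attention distribution at $\rho k_a$. Lemma 4 and (9) give
$$\mathbb E\,e^{u^\top(\widehat k-k_a)}=\frac{\widehat Z(\rho k_a+u)}{\widehat Z(\rho k_a)}\,e^{-u^\top k_a}\le\frac{(1+5\varepsilon)(1+\varepsilon)}{1-5\varepsilon}\le1+23\varepsilon.$$
Average the two signs of $u$ and use $\cosh x\ge1+x^2/2$. This gives $\mathbb E(\widehat k_i-k_{a,i})^2\le46\varepsilon/r^2$. Summing over $i\in I$ proves the lemma. □

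For the constructions below, put
$$\alpha=\frac1{2\sqrt d},\qquad n_*=\Big\lfloor\alpha\sqrt{\rho/(16dJ)}\Big\rfloor.$$
If $n_*=0$, then $\rho\le CJ$ and all claimed lower bounds are trivial. Otherwise $n_*\asymp\sqrt{\rho/J}$, and $h=\alpha/n$ satisfies $\rho h^2\ge16dJ$ whenever $1\le n\le n_*$. All keys below lie in $[0,\alpha]^d$ and carry the weights just specified.

### C.2 Lower bound in Theorem 1

Let $Y=(\rho/\sqrt\varepsilon)^d$, $n=\min\{n_*,\lfloor Y^{1/(d(L+1))}\rfloor\}$ and $h=\alpha/n$. For $a\in\{0,\dots,n-1\}^d$, draw $k_a$ independently and uniformly from the box $ha+[0,h/2]^d$. Set all values to zero.

Distinct keys are at least $h/2$ apart, so (8) holds in all coordinates with $r=\rho h/8$. Every $\varepsilon$-composable state therefore has a dictionary sum within
$$\delta=7\sqrt{d\varepsilon}/r\asymp n\sqrt\varepsilon/\rho$$
of each key.

Consider states with at most $M$ rows. Reduce their key rows modulo $\mathbb Z^d$, which removes any dependence on their norms. Round each to the torus grid of spacing $1/\lceil1/\delta\rceil$, and pad each dictionary to $M$ rows by repetition. There are at most $\lceil1/\delta\rceil^{dLM}\le e^{C_1MJ}$ possible outcomes.

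Fix one outcome. Let $H$ be the set of torus points within $(1+L\sqrt d)\delta$ of one of its sums. Then $|H|\le CM^L\delta^d$. If the outcome comes from an $\varepsilon$-composable state, all keys lie in $H$.

The boxes are disjoint in the torus and have total volume $(\alpha/2)^d$. Hence the average over $a$ of $\Pr(k_a\in H)$ is at most $C_2M^L\delta^d$. By independence and the arithmetic–geometric mean inequality, all keys lie in $H$ with probability at most $(C_2M^L\delta^d)^{n^d}$.

Take $M=\lfloor c\,n^d/J\rfloor$. Since $\delta^d\asymp n^d/Y$ and $n^{d(L+1)}\le Y$, a sufficiently small $c$ ensures both $C_2M^L\delta^d\le1/e$ and $C_1MJ<n^d$. The union bound over outcomes is then less than one. Some choice of keys requires more than $M$ rows, so
$$M_L(\rho,\varepsilon)\ge\frac cJ\,\min\big\{(\rho/J)^{d/2},\ Y^{1/(L+1)}\big\}.\qquad\square$$

### C.3 Lower bound in Theorem 2

Put $b=d/2$, $n=n_*$ and $n'=\min\{n,\lfloor c(\rho/\varepsilon)^{1/4}\rfloor\}$, with $c$ small. If $n'=0$, then $\rho$ is bounded and there is nothing to prove. Otherwise set
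$$h=\alpha/n,\qquad h'=\alpha/n',\qquad \delta=h'/(2n),\qquad r=15\sqrt{d\varepsilon}/\delta.$$
Since $n\le\sqrt\rho$, we can choose $c$ so that $h'^2\ge240\,n\sqrt{d\varepsilon}/\rho$. This is equivalent to $r\le\rho h'/8$.

Use zero values and the sheared keys
$$k_{a,a'}=(h'a'+\delta a,\ ha),\qquad a\in\{0,\dots,n-1\}^b,\quad a'\in\{0,\dots,n'-1\}^b.$$
Distinct keys are at least $h$ apart, which gives the first condition of (8). Their $(nn')^b$ projections onto the first block are at least $\delta$ apart.

For the second condition, take two keys and a coordinate $i$ in the first block.

- If their indices $a'_i$ differ, then $|\Delta_i|\ge h'/2$. Hence $r|\Delta_i|\le\rho\Delta_i^2/4$.
- If these indices agree, let $j$ be the absolute difference of their indices $a_i$. Then $|\Delta_i|=\delta j$ and $\|\Delta\|\ge hj$. Hence $r|\Delta_i|=15\sqrt{d\varepsilon}\,j\le4dJj^2\le\rho\|\Delta\|^2/4$.

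By Lemma 8, each first-block projection is within $7\delta/15<\delta/2$ of the projection of an occupied key. In a block state, the latter projection is a key row of the first dictionary. No row serves two keys, so that dictionary has at least
$$(nn')^b=\widetilde\Omega\big(\min\{\rho^{d/2},\ \rho^{3d/8}\varepsilon^{-d/8}\}\big)$$
rows. □

### C.4 Proof of Proposition 3

The retained tokens of Appendix B.1, with a single zero row as the second dictionary and $R=1$, give the upper bound.

For the lower bounds, take $n=n_*$, $h=\alpha/n$ and the $K=n^d$ keys $k_a=ha$. Give them values $\sigma_ae_1$ with arbitrary signs. By (9), the first output coordinate at $\rho k_a$ with an empty tail has sign $\sigma_a$ and magnitude at least $(1-\varepsilon)/(1+\varepsilon)>\varepsilon$. Any $\varepsilon$-accurate representation therefore determines all $K$ signs. This proves the bit bound, since $K=\widetilde\Omega(\rho^{d/2})$.

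Now fix the shape $(m,s,R)$. For each stored key coordinate $x$, use $e^{\rho hx}$ as a variable. The first coordinate of $\widehat N(\rho ha)$ is a polynomial of degree at most $2dn+3$ in these variables, the value coordinates and the factor entries. Its sign is the output sign, because $\widehat Z>0$.

Warren (1968) proved that $K$ real polynomials of degree at most $\chi$ in $P\le K$ variables realize at most $(4e\chi K/P)^P$ sign patterns in $\{\pm1\}^K$. Suppose payload $P\le K$ suffices for every choice of signs. There are at most $P^3$ shapes, so
$$2^K\le P^3\big(4e(2dn+3)K\big)^P.$$
Thus $P\ge cK/J$. □

### C.5 Unit-weight prefixes

Let $d\ge2$ and $\rho\ge4$. Take the hard prefix of Appendix C.2 in dimension $d-1$ at radius $\rho/2$. Replace each weighted key $k_a$ by the unit-weight key $(k_a,-\|k_a\|^2/2)$, whose norm is below one. At the queries $(q',\rho/2)$ with $\|q'\|\le\rho/2$, the new prefix has the partition of the old one.

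Given an $\varepsilon$-composable state for the new prefix, delete the last key coordinate. Multiply the occupancy of each represented key $\widehat k$ by $e^{\rho\widehat k_d/2}$. The result is an $\varepsilon$-composable state for the old prefix with the same row count. The lower bound in (1) therefore holds with $d-1$ in place of $d$, for prefixes of at most $\rho^{(d-1)/2}$ unit-weight tokens. □
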